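\documentclass{elsarticle}
\usepackage[letterpaper,margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\sfix}{s_{\mathrm{fix}}}

\begin{document}

\begin{frontmatter}

\title{Lower Bounds for Block Algorithms on Quadratic Matrix Equations with Several Eigenvalues on the Unit Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Block-Shifted Cyclic Reduction algorithm of Li and Meini treats quadratic matrix equations with $\ell$ distinct double eigenvalues on the unit circle by adding a deflation and a QZ step to cyclic reduction (CR). We study how much of this addition can be avoided. We consider algorithms that form linear combinations, products and inverses of the matrix coefficients in exact arithmetic. We count the products and inversions needed for an error $2^{-b}$, in the worst case over a class of equations of unrestricted size on which CR needs $O(b)$ of them. If the scalars of the algorithm are fixed in advance, the count is $\Theta(\log b)$ for $\ell=1$, but at least $b-5$ for $\ell\ge2$ (for $\ell\ge4$ if the coefficients are real). If the scalars may depend on the equation, it is still $\Omega(\min\{b,\ell^{1/3}\})$. If the algorithm may also choose four matrices of rank at most $r\ge1$, as shift techniques do, it is $\Theta(\log b+\min\{b,\log(1+\ell/r)\})$. The last term is forced by explicit null recurrent quasi-birth--death processes.
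\end{abstract}

\end{frontmatter}

\section{Introduction}

We are concerned with the quadratic matrix equation (QME)
\begin{equation}\label{eq:qme}
A_0+A_1X+A_2X^2=0,
\end{equation}
with $m\times m$ coefficients, and with its solution $G$ of minimal spectral radius. In the theory of quasi-birth--death (QBD) processes, $G$ is the matrix of first passage probabilities to the level below \cite{LR,BLM}.

The standard solvers are cyclic reduction (CR) \cite{BMsurvey} and the related doubling algorithms. They use only sums, products and inverses of $m\times m$ blocks. Under mild conditions they converge quadratically when the unit circle separates the eigenvalues of $A(z)=A_0+zA_1+z^2A_2$ into two groups of $m$. In the critical case, where $A(z)$ has double eigenvalues on the circle, the available guarantee is linear convergence with rate $1/2$. This was proved for null recurrent QBDs by Guo \cite{Guo}, and more generally by Chiang et al.\ \cite{Chiang} and Huang and Lin \cite{HL}. A recent treatment is given in \cite{Liu}.

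Faster convergence has been obtained by bringing in matrices of low rank. The shifted CR algorithm \cite{HMR} uses a known eigenvector, and the block shift \cite{BMshift} uses a known invariant subspace. The two-phase doubling algorithm for critical M-matrix Riccati equations \cite{HHLL} recovers the slowly converging part of the iterates, which has rank one. Li and Meini \cite{LM} considered $\ell$ distinct double eigenvalues on the unit circle, none of them known. Their Block-Shifted CR algorithm (\texttt{BS-CR}) applies the singular value decomposition to the CR iterates, deflates to an $\ell\times\ell$ equation, and solves the latter by the QZ algorithm.

These results leave open whether such a deflation is needed. A better recurrence, a scaling strategy or a shift of small rank might do equally well. We answer this question by lower bounds on the number $s$ of block products and inversions needed for an error $2^{-b}$. We work on a class of equations on which CR has no breakdown and needs $s=O(b)$, while quadratic convergence would mean $s=O(\log b)$.

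First, if the scalars used by the algorithm do not depend on the equation, then $s\ge b-5$ as soon as $\ell\ge2$, even for complex $2\times2$ coefficients. For real coefficients the same holds for $\ell\ge4$. For $\ell=1$, instead, $O(\log b)$ operations suffice. Thus the case singled out in \cite{LM}, that of more than one eigenvalue on the unit circle, is exactly the one in which, over the complex field, plain CR is optimal up to a constant factor among these algorithms.

Second, CR remains optimal up to a constant factor when the scalars are tuned to the equation, provided that $\ell\ge b^3$. Knowing all the eigenvalues is then of no help.

Third, if the algorithm may also choose four matrices of rank at most $r\ge1$, the optimal number of operations is
\[
\Theta\bigl(\log b+\min\{b,\log(1+\ell/r)\}\bigr).
\]
\texttt{BS-CR} is an algorithm of this kind with $r=2\ell$. If one insists on $O(\log b)$ operations, the rank can therefore be lowered by a factor polynomial in $b$, and by no more.

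The bounds are worst-case bounds at a prescribed accuracy. They do not concern the asymptotic order of convergence on a single equation. The model excludes transposition and the exact solution of Sylvester equations. Our upper bounds serve to show sharpness, and we make no claim about their numerical stability.

The proofs draw on known ideas. Block triangular matrices and the rank of the update of a rational matrix function are familiar from \cite{BVL,BCKS}. Rank growth in CR and low-rank updates of QMEs were studied, in order to design fast algorithms, in \cite{BMR,KKM}. Counting the scalars of a program goes back to Paterson and Stockmeyer \cite{PS}, and its combination with Warren's theorem \cite{Warren} follows Goldberg and Jerrum \cite{GJ}. We are not aware of earlier lower bounds for QMEs in terms of $\ell$ or of the rank of the shift.

Section~\ref{sec:pre} fixes the class of equations and the model. The lower bounds are proved in Sections~\ref{sec:two}, \ref{sec:scal} and~\ref{sec:rank}. Section~\ref{sec:sharp} gives the upper bounds and collects the results in Theorem~\ref{thm:main}. Section~\ref{sec:concl} concludes.

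\section{Preliminaries and assumptions}\label{sec:pre}

Matrices are complex unless otherwise stated. We write $\|\cdot\|$ for the spectral norm, $\kappa(M)=\|M\|\,\|M^{-1}\|$, and $\re M=(M+M^*)/2$. If $\re M\succeq cI$ with $c>0$, then $\|M^{-1}\|\le1/c$ and $\re M^{-1}\succ0$. The symbol $\log$ denotes the binary logarithm. All constants in $O$, $\Omega$ and $\Theta$ are absolute.

\subsection{Assumptions}

For $\ell\ge1$, let $\Q_\ell$ be the set of matrix polynomials, of any size $m\ge\ell$, of the form
\begin{equation}\label{eq:class}
A(z)=L(I-z\Delta_R)K^{-1}(zI-\Delta_G)V^{-1},\qquad
\Delta_G=\begin{bmatrix}D&0\\0&\Lambda_G\end{bmatrix},\quad
\Delta_R=\begin{bmatrix}D^{-1}&0\\0&\Lambda_R\end{bmatrix},
\end{equation}
where $D=\diag(\mu_1,\dots,\mu_\ell)$, the $\mu_i$ are distinct and of modulus one, and
\[
\|\Lambda_G\|,\|\Lambda_R\|\le\tfrac12,\qquad \|K-I\|\le\tfrac14,\qquad \kappa(L),\kappa(V)\le2 .
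\]
The sought solution of \eqref{eq:qme} is $G=V\Delta_GV^{-1}$.

Each $\mu_i$ is a double root of $\det A(z)$, and the kernel of $A(\mu_i)$ is spanned by $Ve_i$. Indeed, $A(\mu_i)Vw=0$ means that $(\mu_iI-\Delta_G)w=cKe_i$ for some $c$, and the $i$th entry gives $cK_{ii}=0$, so $c=0$. Hence the companion pencil has only one deflating subspace with the eigenvalues of $\Delta_G$, and $G$ is determined by $A(z)$.

These are the assumptions of \cite[Section~2.2]{LM}, over the complex field and with uniform bounds on the factors and on the remaining eigenvalues. We include the case $m=\ell$, which is that of the deflated equation in \texttt{BS-CR}.

An equation can be \emph{padded}, to increase $\ell$ or $m$, by appending diagonal entries that are suitable positive multiples of $-(z-\mu)^2/\mu$, with a new $\mu$ of modulus one, or of $z$.

\subsection{Cyclic Reduction}

Starting from $A_i^{(0)}=A_i$ and $\widehat A^{(0)}=A_1$, and with $B_k=(A_1^{(k)})^{-1}$, CR computes
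\begin{align*}
A_0^{(k+1)}&=-A_0^{(k)}B_kA_0^{(k)},&
A_1^{(k+1)}&=A_1^{(k)}-A_0^{(k)}B_kA_2^{(k)}-A_2^{(k)}B_kA_0^{(k)},\\
A_2^{(k+1)}&=-A_2^{(k)}B_kA_2^{(k)},&
\widehat A^{(k+1)}&=\widehat A^{(k)}-A_2^{(k)}B_kA_0^{(k)}.
\end{align*}
The approximation $G_k=-(\widehat A^{(k)})^{-1}A_0$ costs $7k+2$ products and inversions. Closed forms such as the following are classical \cite{BLM,BMsurvey}. We give a proof because we need uniform constants.

\begin{lemma}\label{lem:cr}
Let $A(z)\in\Q_\ell$ and $\Phi_n=\sum_{j=0}^{n-1}\Delta_G^jK\Delta_R^j$.
\begin{enumerate}
\item[(i)] For $n\ge1$, $\re\Phi_n\succeq\frac13\diag(nI_\ell,I_{m-\ell})$.
\item[(ii)] CR has no breakdown and, for $n=2^k$,
\[
A_0^{(k)}=-L\Phi_n^{-1}\Delta_G^nV^{-1},\quad
A_2^{(k)}=-L\Delta_R^n\Phi_n^{-1}V^{-1},\quad
\widehat A^{(k)}=L(K^{-1}+\Delta_R^n\Phi_n^{-1}\Delta_G^n)V^{-1}.
\]
\item[(iii)] If $T=L(K^{-1}+F)V^{-1}$ and $\|F\|\le\frac14$, then $\|G+T^{-1}A_0\|\le4\|F\|$. In particular, $\|G-G_k\|\le12\cdot2^{-k}$ for $k\ge4$.
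\end{enumerate}
\end{lemma}

\begin{proof}
Partition $w=(w_1,w_2)$ as in \eqref{eq:class}. Then
\[
|w^*\Delta_G^j(K-I)\Delta_R^jw|\le\tfrac14\bigl(\|w_1\|^2+4^{-j}\|w_2\|^2\bigr),\qquad
\re\sum_{j<n}w^*\Delta_G^j\Delta_R^jw\ge n\|w_1\|^2+\tfrac23\|w_2\|^2 ,
\]
and (i) follows by summation.

For (ii) we may take $L=V=I$. Write $\Phi=\Phi_n$, $g=\Delta_G^n$ and $h=\Delta_R^n$, so that $\Phi_{2n}=\Phi+g\Phi h$. We prove the formulas by induction, together with $A_1^{(k)}=\Phi^{-1}+h\Phi^{-1}g$. They hold for $k=0$. The Woodbury identity shows that $B_k$ exists and equals $\Phi-\Phi h\Phi_{2n}^{-1}g\Phi$. Therefore
\begin{align*}
A_0^{(k)}B_kA_0^{(k)}&=\Phi_{2n}^{-1}g^2,&
A_0^{(k)}B_kA_2^{(k)}&=\Phi^{-1}-\Phi_{2n}^{-1},\\
A_2^{(k)}B_kA_2^{(k)}&=h^2\Phi_{2n}^{-1},&
A_2^{(k)}B_kA_0^{(k)}&=h\Phi^{-1}g-h^2\Phi_{2n}^{-1}g^2,
\end{align*}
which gives the formulas for $k+1$.

In (iii), $-T^{-1}A_0=V(I+KF)^{-1}\Delta_GV^{-1}$. Its distance from $G$ is at most $2\|KF\|/(1-\|KF\|)\le4\|F\|$. Finally, let $\Sigma=\diag(n^{-1/2}I_\ell,I_{m-\ell})$. By (i), $\|(\Sigma\Phi_n\Sigma)^{-1}\|\le3$. Since $\|\Delta_R^n\Sigma\|,\|\Sigma\Delta_G^n\|\le n^{-1/2}$, we get $\|\Delta_R^n\Phi_n^{-1}\Delta_G^n\|\le3/n$.
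\end{proof}

\subsection{Block programs}

A \emph{program of length $s$} starts from the list $I,A_0,A_1,A_2,Z_1,\dots,Z_4$ of $m\times m$ matrices and extends it $s$ times. Each new matrix is the product of two linear combinations of the matrices in the list, or the inverse of one such combination. The output $X$ is a linear combination of the final list. The complex coefficients of these combinations are the \emph{scalars} of the program. Its \emph{error} is $\|X-G\|$, or $+\infty$ if it breaks down by inverting a singular matrix. A shorter program can be regarded as one of length $s$.

We call $Z_1,\dots,Z_4$ the \emph{auxiliary matrices}. Without them, a program commutes with similarities and acts separately on the blocks of a block diagonal equation. We study two quantities.
\begin{itemize}
\item $\sfix(\ell,b)$ is the least length of a single program, without auxiliary matrices, whose error is at most $2^{-b}$ on all of $\Q_\ell$.
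\item For $r\ge0$, $s_r(\ell,b)$ is the least $s$ such that, for each equation in $\Q_\ell$, some program of length $s$ with some auxiliary matrices of rank at most $r$ has error at most $2^{-b}$.
\end{itemize}
Clearly $\sfix\ge s_0\ge s_1\ge\cdots$, and Lemma~\ref{lem:cr} with $k=b+4$ gives
\begin{equation}\label{eq:crbound}
\sfix(\ell,b)\le7b+30 .
\end{equation}

The first quantity covers CR, logarithmic reduction and the usual fixed-point iterations started at $0$ or $I$. The quantity $s_0$ also covers every adaptive choice of scalings, Cayley parameters, extrapolation weights and branches, since the run of such an algorithm on a given equation is a program. In a shift technique, the auxiliary matrices are the three updates of the coefficients and the final update of the solution.

\texttt{BS-CR}, stopped after $k$ steps, returns a matrix of the form $YW_2^*+W_1W_1^*G_kW_1W_1^*$, where $[W_2~W_1]$ is unitary and $W_2$ has $\ell$ columns \cite[Proposition~3 and Algorithm~1]{LM}. This differs from $G_k$ by a matrix of rank at most $2\ell$. So \texttt{BS-CR} is a program of length $7k+2$ with $r=2\ell$.

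\section{Lower bound in the case of two eigenvalues on the unit circle}\label{sec:two}

In this section and the next there are no auxiliary matrices. For distinct $x,y$ of modulus one, define
\begin{equation}\label{eq:axy}
A_{x,y}(z)=-\begin{bmatrix}(z-x)^2/x&(x-y)^2/8\\0&(z-y)^2/y\end{bmatrix},\qquad
G_{x,y}=\begin{bmatrix}x&x(x-y)/8\\0&y\end{bmatrix}.
\end{equation}
Let $E=e_1e_2^\top$. The identity $(x-y)^2=(z-y)^2-2(z-x)(z-y)+(z-x)^2$ shows that $A_{x,y}(z)$ has the form \eqref{eq:class} with
\[
D=\diag(x,y),\qquad L=I+\tfrac y8E,\qquad K=I+\tfrac x4E,\qquad V=I-\tfrac x8E .
\]
Hence $A_{x,y}(z)\in\Q_2$, and $G_{x,y}=VDV^{-1}$ is its solution. The coupling is of second order in $x-y$ in the data, but of first order in the solution. The next lemma shows what this implies for a program.

\begin{lemma}\label{lem:struct}
Fix a program of length $s$, and let $d=2^{s+1}+1$. There is a polynomial $q$ of degree less than $d$ such that the program has no breakdown on $A_{x,y}$ if and only if $q(x)q(y)\ne0$. For each $x$ with $q(x)\ne0$ there is a polynomial $P_x$ of degree at most $d$, with $P_x(x)=1$, such that the output $X$ satisfies
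\begin{equation}\label{eq:err}
|(X-G_{x,y})_{12}|=\frac{|x-y|}{8}\,|P_x(y)|\,\frac{|q(x)|}{|q(y)|}\qquad\text{whenever }q(y)\ne0 .
\end{equation}
\end{lemma}

\begin{proof}
Every matrix in the list has the form
\[
\begin{bmatrix}f(x)&\frac18(x-y)^2g(x,y)\\0&f(y)\end{bmatrix}.
\]
We claim that after $j$ steps there is a polynomial $q_j$, independent of $x$, with two properties. No breakdown has occurred if and only if $q_j(x)q_j(y)\ne0$. For fixed $x$ with $q_j(x)\ne0$, the functions $q_j$, $q_jf$ and $q_jg(x,\cdot)$ are polynomials of degree at most $2^{j+1}$, for all matrices in the list.

Initially $f(y)\in\{1,-y,2,-1/y\}$ and $g\in\{0,-1\}$, so we take $q_0(y)=y$. Linear combinations preserve the claim. A product has $f=f_1f_2$ and $g=f_1(x)g_2+g_1f_2(y)$, and we take $q_{j+1}=q_j^2$. An inverse has $f=1/f_1$ and $g=-g_1/(f_1(x)f_1(y))$. Here we take $q_{j+1}=q_j\cdot(q_jf_1)$, so that $q_{j+1}f=q_j^2$ and $q_{j+1}g=-q_j\cdot(q_jg_1)/f_1(x)$. This proves the claim.

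Now let $q=q_s$, let $g$ belong to the output, and put
\[
P_x(y)=\Bigl(1-\frac{(x-y)g(x,y)}{x}\Bigr)\frac{q(y)}{q(x)} .
\]
This polynomial has the stated properties, and \eqref{eq:err} follows from \eqref{eq:axy}.
\end{proof}

\begin{theorem}\label{thm:two}
Let $m\ge\ell\ge2$. For every program of length $s$ without auxiliary matrices, the supremum of the error over the equations of size $m$ in $\Q_\ell$ is at least $2^{-s-5}$. If $\ell\ge4$, the same holds over the equations with real coefficients.
\end{theorem}

\begin{proof}
Suppose that the error on $A_{x,y}$ is at most $\epsilon<\infty$ for a dense set of pairs $(x,y)$. Then $q\not\equiv0$, and by continuity the bound holds whenever $q(x)q(y)\ne0$. Choose $x$ to maximize $|q|$ on the unit circle. By \eqref{eq:err}, the polynomial $(y-x)P_x(y)$ has modulus at most $8\epsilon$ on the circle. Its degree is at most $2^{s+1}+2$, and its derivative at $x$ is $1$. Bernstein's inequality \cite{BE} states that $\max|p'|\le n\max|p|$ on the unit circle for $p$ of degree at most $n$. Hence $1\le8\epsilon(2^{s+1}+2)$, and $\epsilon\ge2^{-s-5}$.

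This settles $m=\ell=2$, and the general case follows by padding. In the real case, restrict to the dense set of pairs for which $x,y,\bar x,\bar y$ are distinct. Then $\diag(A_{x,y},A_{\bar x,\bar y})$ lies in $\Q_4$ and is unitarily similar to a real polynomial. We pad it with real entries and conjugate pairs of entries.
\end{proof}

\section{Lower bound in the case of scalars depending on the equation}\label{sec:scal}

A program that knows $x$ and $y$ solves \eqref{eq:axy} at once. To defeat all programs with one equation, we take a direct sum of randomly chosen blocks $A_{x,y}$. We first show that $P_x(y)$ can be small for only a few orders of magnitude of $|x-y|$. The proof uses the classical device of closing the gaps of a set, known from the inequalities of P\'olya and Remez \cite{BE}.

\begin{lemma}\label{lem:log}
Let $P$ be a polynomial of degree at most $d$ with $P(x)=1$. The set $\{|y-x|:|P(y)|\le\frac12\}$ is contained in a union $U$ of at most $d$ compact intervals of $(0,\infty)$ with $\int_U\mathrm du/u\le2\ln(2d)$.
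\end{lemma}

\begin{proof}
We may assume that $P$ is not constant. Let $\rho_i$ be the distances of its zeros from $x$, so that $|P(y)|\ge\prod_i\bigl|1-|y-x|/\rho_i\bigr|$. Take
\[
U=\Bigl\{u>0:\prod_i(1-u/\rho_i)^2\le\tfrac14\Bigr\}.
\]
This is a nonempty compact set. It is defined by an inequality of degree at most $2d$, so it has at most $d$ components.

Let $\phi(u)=\int_{U\cap(0,u]}\mathrm dv/v$ and $\lambda=\phi(\infty)$, so that $\phi(U)=[0,\lambda]$. Since $\phi(u)-\phi(\rho_i)$ lies between $0$ and $\ln(u/\rho_i)$, we have $|1-e^{\phi(u)-\phi(\rho_i)}|\le|1-u/\rho_i|$. Thus
\[
Q(v)=\prod_i\bigl(1-ve^{-\phi(\rho_i)}\bigr)
\]
satisfies $|Q|\le\frac12$ on $[1,e^\lambda]$. Also $0\le Q\le1$ on $[0,1]$. Markov's inequality \cite{BE} states that $\max|p'|\le(2n^2/a)\max|p|$ on an interval of length $a$ for $p$ of degree at most $n$. It gives $\frac12\le Q(0)-Q(1)\le2d^2e^{-\lambda}$, as required.
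\end{proof}

Fix $s$, and put $d=2^{s+1}+1$ and $\sigma=s+4$. Given positive integers $t$ and $\tau$, let
\[
N=td\tau,\qquad x_j=e^{2\mathrm ij/N}\ \ (1\le j\le N),\qquad
u_i=\frac{e^{-i/d}}{2dN}\ \ (1\le i\le d\tau),\qquad \epsilon=\frac{e^{-\tau}}{96dN}.
\]
The points $x_j$ are more than $1/N$ apart, and $u_i\ge48\epsilon$. A \emph{test} is a pair $(x_j,y)$, where $y$ is the point of the unit circle that follows $x_j$ counterclockwise at one of the distances $|y-x_j|=u_i$. There are $td^2\tau^2$ tests. We split the points $x_j$ into $t$ groups of $d\tau$, and split the tests accordingly. A program \emph{passes} the test $(x,y)$ if it has no breakdown on $A_{x,y}$ and $|(X-G_{x,y})_{12}|<\epsilon$.

\begin{lemma}\label{lem:pass}
A program of length $s$ passes at most a fraction $2\sigma/\tau$ of the tests of each group.
\end{lemma}

\begin{proof}
If $q\equiv0$, no test is passed. Otherwise, fewer than $d$ points $x_j$ are at distance less than $1/(2N)$ from a zero of $q$. They account for a fraction at most $1/\tau$ of a group.

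For a test $(x,y)$ at any other point, $|q(y)/q(x)|\le(1+1/d)^d<3$. If the test is passed, \eqref{eq:err} gives $|P_x(y)|\le24\epsilon/|x-y|\le\frac12$. The numbers $\ln u_i$ have spacing $1/d$, so by Lemma~\ref{lem:log} this happens for at most $2d\ln(2d)+d$ of the $d\tau$ distances. The total fraction is at most $(2\ln(2d)+2)/\tau$, and $\ln(2d)\le s+3$.
\end{proof}

We use Warren's theorem in the following weakened form \cite{Warren,GJ}: for $M\ge1$ real polynomials of degree at most $\Delta$ in $p$ real variables, the vector of their signs in $\{-1,0,1\}^M$ takes at most $(8e\Delta M)^p$ values.

\begin{lemma}\label{lem:count}
As the program ranges over all programs of length $s$, the set of tests that it passes takes at most $(12^\sigma t\tau^2)^{2\sigma^2}$ values.
\end{lemma}

\begin{proof}
There are $2^s$ ways to decide which steps are inversions. Fix one of them. The program then has at most $\sum_{j=1}^s2(j+3)+s+4\le\sigma^2$ complex scalars.

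Fix a test. We claim that the entries of the list after $j$ steps are fractions with a common denominator $\delta_j$, where numerators and denominator are polynomials in the scalars of degree at most $3^j-1$, and that $\delta_j\ne0$ exactly when no breakdown has occurred. Take $\delta_0=1$. A linear combination has the form $B/\delta_j$, with entries of $B$ of degree at most $3^j$. For a product take $\delta_{j+1}=\delta_j^2$. For the inverse of $B/\delta_j$ take $\delta_{j+1}=\delta_j\det B$, the new numerator being $\delta_j^2\operatorname{adj}B$. As $B$ is $2\times2$, the claim follows.

Thus $X_{12}=\nu/\delta_s$ with $\deg\nu\le3^s$. The test is passed if and only if
\[
|\nu-(G_{x,y})_{12}\,\delta_s|^2-\epsilon^2|\delta_s|^2<0 .
\]
The left-hand side is a real polynomial of degree at most $2\cdot3^s$ in $2\sigma^2$ real variables. Warren's theorem gives at most $2^s(16e\,3^std^2\tau^2)^{2\sigma^2}$ sets in all. The result follows from $16e\,3^sd^2\le12^{\sigma-1}$.
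\end{proof}

\begin{theorem}\label{thm:scal}
Let $s\ge0$, and consider programs without auxiliary matrices.
\begin{enumerate}
\item[(i)] If $\ell\ge24(s+4)^3$, there is an equation of size $\ell$ in $\Q_\ell$ on which every program of length $s$ has error greater than $2^{-15(s+4)}$.
\item[(ii)] If $\ell\ge8(s+4)^2+2$, there is an equation of size $\ell$ in $\Q_\ell$ on which the errors of the programs of length $s$ are bounded away from zero.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose one test from each group, uniformly and independently. By Lemmas~\ref{lem:pass} and~\ref{lem:count}, the probability that some program of length $s$ passes all $t$ of them is at most
\begin{equation}\label{eq:union}
(12^\sigma t\tau^2)^{2\sigma^2}\,(2\sigma/\tau)^t .
\end{equation}
Suppose that this is less than $1$, and fix $t$ tests that no program passes together. Their $2t$ points are distinct, so the direct sum of the corresponding $A_{x,y}$ lies in $\Q_{2t}$. Every program of length $s$ has error at least $\epsilon$ on this equation, and on any equation obtained from it by padding.

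For (i), take $t=12\sigma^3$ and $\tau=6\sigma$. Since $\sigma\ge4$, we have $432\le5^\sigma$, $\sigma^5\le6^\sigma$ and $\sigma^4\le4^\sigma$. Hence $12^\sigma t\tau^2\le360^\sigma<3^{6\sigma}$, and \eqref{eq:union} is less than $3^{12\sigma^3}3^{-t}=1$. Using $d\le2^{\sigma-2}$, we also find
\[
1/\epsilon=96\,td^2\tau e^{\tau}\le432\,\sigma^44^\sigma e^{6\sigma}\le(80e^6)^\sigma<2^{15\sigma}.
\]
For (ii), take $t=4\sigma^2+1$. Then \eqref{eq:union} tends to $0$ as $\tau\to\infty$.
\end{proof}

\section{Lower bounds for shifts and deflations of limited rank}\label{sec:rank}

Auxiliary matrices carry too many parameters for a counting argument. Their effect is limited by the following lemma, a version for programs of the rank bounds in \cite{BVL,BCKS}.

\begin{lemma}\label{lem:rank}
Consider two initial lists, both beginning with $I$, such that the ranks of the differences of corresponding matrices add up to at most $\varrho$. Let a program of length $s$ have no breakdown on the first list. After an arbitrarily small change of its scalars, it has no breakdown on either list, and the two outputs differ by a matrix of rank at most $2^s\varrho$.
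\end{lemma}

\begin{proof}
Absence of breakdown on the first list is an open condition on the scalars. Going through the inversions in order, change the coefficient of $I$ slightly, so that the matrix to be inverted is nonsingular for the second list too.

Let $\mathcal U$ be the sum of the column spaces of the differences of corresponding matrices at some stage. Linear combinations do not enlarge $\mathcal U$. The identities
\[
PQ-P'Q'=(P-P')Q'+P(Q-Q'),\qquad P^{-1}-(P')^{-1}=-P^{-1}(P-P')(P')^{-1}
\]
show that after one step the space is contained in $\mathcal U+P\mathcal U$ or in $\mathcal U+P^{-1}\mathcal U$. So each step at most doubles its dimension.
\end{proof}

The error depends continuously on the scalars. In proving a lower bound we may therefore assume that the change has already been made.

We now construct a QBD whose coefficients are circulant up to a diagonal similarity and a matrix of low rank, while its solution is not close to a matrix of that form. Given $r\ge1$ and $s\ge0$, let
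\[
h=7\cdot2^s,\qquad \ell=2hr,\qquad
\psi_i=1+\frac{\operatorname{dist}(i,2h\mathbb Z)}{8h}\in\bigl[1,\tfrac98\bigr],
\]
with phases $i\in\mathbb Z/\ell\mathbb Z$. From phase $i$, the process moves one level down and to phase $i-1$ with probability $\psi_{i-1}/(3\psi_i)$. It moves one level up and to phase $i+1$ with probability $\psi_{i+1}/(3\psi_i)$. Otherwise it stays where it is. The phase process is irreducible, its stationary vector is proportional to $(\psi_i^2)$, and the mean drift is zero. So the QBD is null recurrent.

Let $S$ be the cyclic shift, with $S_{i,i-1}=1$, and let
\[
\Psi=\diag(\psi_i),\qquad W=\diag\bigl((\psi_{i-1}+\psi_{i+1})/\psi_i\bigr),\qquad C=\diag(\psi_i\psi_{i-1}).
\]
The matrix polynomial of the QBD is
\begin{equation}\label{eq:ring}
A(z)=\tfrac13\Psi^{-1}(-S+zW-z^2S^{-1})\Psi=\tfrac13\Psi^{-2}(I-zS^{-1})\,C\,(zI-S).
\end{equation}
Write $S=FDF^*$ with $F$ unitary and $D$ diagonal. Then \eqref{eq:ring} has the form \eqref{eq:class} with $L=\frac13\Psi^{-2}F$, $V=F$ and $K=F^*C^{-1}F$, where $\|K-I\|\le17/81$. Thus $A(z)\in\Q_\ell$, the $\mu_i$ are the $\ell$th roots of unity, and $G=S$.

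\begin{theorem}\label{thm:ring}
On the QBD \eqref{eq:ring}, which has $\ell=14r2^s$, every program of length $s$ with auxiliary matrices of rank at most $r$ has error greater than $2^{-s-7}$. The same holds after padding.
\end{theorem}

\begin{proof}
The sequence $\psi_i$ is linear between consecutive multiples of $h$, so $W-2I$ has rank $2r$. Form a second list by replacing $W$ with $2I$ and the auxiliary matrices with zero. Lemma~\ref{lem:rank} applies with $\varrho=6r$. The output on the second list is $\Psi^{-1}X'\Psi$ with $X'$ circulant. Hence, if $X$ is the true output, $Y=\Psi X\Psi^{-1}$ is a circulant plus a matrix of rank at most $6r2^s$. For a padded equation the same holds for the leading $\ell\times\ell$ block of the output, which is all that we use.

Circulants commute with $S$. So $Y-S^{-h}YS^h$ has rank at most $12r2^s<\ell$, and it is singular. On the other hand, $Y_0=\Psi G\Psi^{-1}=\diag(g_i)S$ with $g_i=\psi_i/\psi_{i-1}$. The numbers $g_i-1$ and $g_{i+h}-1$ have opposite signs and modulus at least $1/(9h)$. Thus all singular values of
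\[
Y_0-S^{-h}Y_0S^h=\diag(g_i-g_{i+h})\,S
\]
are at least $2/(9h)$. Comparing the two matrices gives $\|Y-Y_0\|\ge1/(9h)$. Since $\kappa(\Psi)=9/8$, we obtain $\|X-G\|\ge8/(81h)>2^{-s-7}$.
\end{proof}

The eigenvalues off the unit circle impose a further cost, of the familiar rational approximation type. It persists for every $r$ if $m$ is large, and so applies to \texttt{BS-CR} as well.

\begin{proposition}\label{prop:loglog}
For all $\ell\ge1$, $r\ge0$ and $b\ge1$, we have $s_r(\ell,b)\ge\log b-5$.
\end{proposition}

\begin{proof}
Let $s=s_r(\ell,b)$, $n=2^{s+1}+1$, and $\lambda_j=\frac14+\frac{j}{4n}$ for $0\le j\le n$. Consider the diagonal equation in which each entry
\[
-1+(\lambda_j+\lambda_j^{-1})z-z^2=\lambda_j^{-1}(1-z\lambda_j)(z-\lambda_j)
\]
is repeated $4r2^s+1$ times, padded so that it lies in $\Q_\ell$. Let a program of length $s$ have output $X$ and error $\epsilon<\infty$. Apply Lemma~\ref{lem:rank}, with zero auxiliary matrices in the second list.

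The second output $X'$ is diagonal. On the $j$th group its entries equal $(p/q)(\lambda_j+\lambda_j^{-1})$, where $p$ and $q$ are polynomials and $q$ does not vanish at these points. As in Lemma~\ref{lem:struct}, each step at most doubles the degrees, so they are at most $2^s$. The kernel of $X-X'$ contains a nonzero vector supported on any given group. Applying $X-G$ to it gives $|(p/q)(\lambda_j+\lambda_j^{-1})-\lambda_j|\le\epsilon$.

The polynomials
\[
v(\lambda)=\lambda^{2^s}q(\lambda+\lambda^{-1}),\qquad u(\lambda)=\lambda^{2^s}p(\lambda+\lambda^{-1})-\lambda v(\lambda)
\]
have degree at most $n$ and satisfy
\begin{equation}\label{eq:sym}
u(\lambda)-\lambda^{n-1}u(\lambda^{-1})=(\lambda^{-1}-\lambda)v(\lambda).
\end{equation}
Let $M=\max_j|v(\lambda_j)|>0$, so that $|u(\lambda_j)|\le\epsilon M$ for all $j$. By Lagrange interpolation, on $[0,4]$ we have
\[
|u|\le\epsilon M\sum_{j=0}^n\frac{4^n(4n)^n}{j!\,(n-j)!}\le\epsilon M(32e)^n .
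\]
Evaluating \eqref{eq:sym} at a node where $|v|=M$ gives $\frac32\le2\epsilon(32e)^n$, so $\epsilon\ge2^{-7n}$. Hence $b\le7n\le21\cdot2^s$.
\end{proof}

\section{Sharpness of the lower bounds}\label{sec:sharp}

\subsection{One eigenvalue on the unit circle}

For $\ell=1$ the slowly converging part of the CR iterates has rank one, as was observed for Riccati equations in \cite{HHLL}. It can be removed with fixed scalars by a regularized rational extrapolation, in the spirit of Wynn's algorithm \cite{Wynn}.

\begin{proposition}\label{prop:one}
Let $A(z)\in\Q_1$, $n=2^k$ and $\eta=2^{-n/3}$. Put $U_1=\widehat A^{(k)}-\widehat A^{(k+1)}$, $U_2=\widehat A^{(k+1)}-\widehat A^{(k+2)}$, and
\[
T=\widehat A^{(k+1)}-3U_1\bigl(2U_1-U_2+\eta\widehat A^{(k)}\bigr)^{-1}U_2 .
\]
If $k$ exceeds an absolute constant, then $T$ exists, is nonsingular, and $\|G+T^{-1}A_0\|=O(\eta)$.
\end{proposition}

\begin{proof}
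By Lemma~\ref{lem:cr}, it suffices to take $L=V=I$ and show that $T=K^{-1}+O(\eta)$. We have $(\Phi_n)_{11}=nK_{11}$. The other three blocks of $\Phi_n$ are within $O(2^{-n})$ of bounded limits, and $\|((\Phi_n)_{22})^{-1}\|\le3$. Taking a Schur complement, we find
\[
\widehat A^{(k)}=K^{-1}+\theta_nP+O(2^{-n}),\qquad P=e_1e_1^\top,\qquad \theta_n=\frac1{nK_{11}+\gamma},
\]
where $\gamma=O(1)$ does not depend on $n$. Let $\delta_1=\theta_n-\theta_{2n}$, $\delta_2=\theta_{2n}-\theta_{4n}$ and $\delta=2\delta_1-\delta_2$. Then $U_i=\delta_iP+O(2^{-n})$, and
\[
\delta=6n^2K_{11}^2\theta_n\theta_{2n}\theta_{4n}=\frac{3+O(1/n)}{4nK_{11}},\qquad 3\delta_1\delta_2=\theta_{2n}\delta .
\]

Since $\|K^{-1}-I\|\le\frac13$, for large $n$ we have $\re\delta>0$ and $\re\widehat A^{(k)}\succeq\frac12I$. So $Q=\delta P+\eta\widehat A^{(k)}$ satisfies $\|Q^{-1}\|\le2/\eta$. The matrix inverted in the definition of $T$ is $Q+O(\eta^3)$, and its inverse is $Q^{-1}+O(\eta)$. By the Sherman--Morrison formula, $(Q^{-1})_{11}=1/(\delta+\eta/c)$, where $c=((\widehat A^{(k)})^{-1})_{11}=K_{11}+O(1/n)$. Therefore
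\[
T=K^{-1}+\theta_{2n}\Bigl(1-\frac{\delta}{\delta+\eta/c}\Bigr)P+O(\eta)=K^{-1}+O(\eta).\qedhere
\]
\end{proof}

\subsection{Scalars and auxiliary matrices depending on the equation}

Fix an equation in $\Q_\ell$ and the auxiliary matrices. We say that some matrices are \emph{reachable with $s$ operations} if they can be approximated simultaneously, to any accuracy, by linear combinations of the final list of a program of length $s$. This is the notion of approximate algorithm of \cite{BCRL}. Limits of reachable matrices are reachable at the same cost. By continuity, reachable matrices may be used in further steps that have no breakdown, and the costs add.

We also work with $2m\times2m$ matrices, stored as four blocks. A product of two of them costs $O(1)$ operations. So does the inverse of $\mathcal Z+\eta I$, by block elimination, for any such matrix $\mathcal Z$ and all small $\eta\ne0$.

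Let $J=[I_\ell~0]^\top$, $X_0=VJ$ and $Y_0=J^\top L^{-1}$. The $i$th column of $X_0$ and the $i$th row of $Y_0$ are right and left null vectors of $A(\mu_i)$. Put
\[
c_0=\sqrt\ell,\qquad c_r=\log(1+\ell/r)\quad(r\ge1).
\]

\begin{lemma}\label{lem:reach}
Let $r\ge0$ and $n=2^k$. For suitable auxiliary matrices of rank at most $r$ and some nonsingular $\ell\times\ell$ matrix $\Gamma$, the matrices $X_0\Gamma Y_0$ and $X_0D^n\Gamma Y_0$ are reachable with $O(1+k+c_r)$ operations.
\end{lemma}

\begin{proof}
The matrix $A(\alpha)$ is nonsingular for $\alpha=\frac34$. The polynomial $w^2A(\alpha+1/w)$ has the companion matrix
\[
\M=\begin{bmatrix}0&I\\-A(\alpha)^{-1}A_2&-A(\alpha)^{-1}A'(\alpha)\end{bmatrix}.
\]
Each $w_i=1/(\mu_i-\alpha)$ is an eigenvalue of $\M$ with a single Jordan block, of size two. Let $\Omega=\diag(w_i)$. The right eigenvectors are the columns, and the left eigenvectors are the rows, of
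\[
\mathcal X=\begin{bmatrix}X_0\\X_0\Omega\end{bmatrix},\qquad
\mathcal Y=\begin{bmatrix}Y_0A'(\alpha)+\Omega Y_0A(\alpha)&\;Y_0A(\alpha)\end{bmatrix}.
\]
It suffices to reach $\N=\mathcal X\Gamma\mathcal Y$ for some nonsingular $\Gamma$. Indeed, the $(1,2)$ block of $\N$ is $X_0\Gamma Y_0A(\alpha)$. Moreover, $(\alpha I+(\M+\eta I)^{-1})^n\N$ tends to $\mathcal XD^n\Gamma\mathcal Y$ as $\eta\to0$, and the power takes $k$ squarings.

Suppose that $r=0$, and let $p(w)=\prod_i(w-w_i)$. The matrix $p(\M)$ can be computed with $O(\sqrt\ell)$ products \cite{PS}. On the generalized eigenspace of $w_i$ it equals $p'(w_i)\N_i$, where $\N_i$ is the nilpotent part of $\M$ at $w_i$. On the other generalized eigenspaces it is nonsingular. Hence
\[
-\eta^2\bigl(p(\M)+\eta I\bigr)^{-1}\longrightarrow\sum_{i=1}^\ell p'(w_i)\N_i\qquad(\eta\to0).
\]
Each $\N_i$ is a nonzero multiple of $\mathcal Xe_ie_i^\top\mathcal Y$, so the limit has the required form.

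Suppose that $r\ge1$, and let $h$ be the least power of two with $h\ge\lceil\ell/r\rceil$. Let $B$ be an $\ell\times\ell$ block diagonal matrix with at most $r$ blocks, each of size at most $h$ and with all entries equal to $1$. As auxiliary matrices take the four blocks of $\mathcal Z_0=\mathcal XB\mathcal Y$. Smith's doubling recurrence \cite{Smith}
\[
\mathcal Z_{j+1}=\mathcal Z_j+\beta^{2^j}\M^{2^j}\mathcal Z_j\M^{2^j}
\]
yields, after $\log h$ steps, the matrix $\mathcal X\Gamma\mathcal Y$ with $\Gamma=\sum_{j<h}\beta^j\Omega^jB\Omega^j$. By the Cauchy--Binet formula, the determinant of each diagonal block of $\Gamma$ is a polynomial in $\beta$ whose lowest coefficient is the square of a Vandermonde determinant in distinct $w_i$. So $\Gamma$ is nonsingular for all but finitely many $\beta$.
\end{proof}

\begin{proposition}\label{prop:upper}
For $r\ge0$ and $b\ge2$, we have $s_r(\ell,b)=O(c_r+\log b)$. If $m=\ell$, then $G$ itself is reachable with $O(1+c_r)$ operations, for suitable auxiliary matrices of rank at most $r$.
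\end{proposition}

\begin{proof}
Perform $k$ steps of CR, and let $n=2^k$ and $\Xi=\Phi_n^{-1}$. Since $\re\Xi\succ0$, the leading $\ell\times\ell$ block $\Xi_{11}$ is nonsingular. By Lemma~\ref{lem:cr}, $Y_0A_0^{(k)}X_0=-\Xi_{11}D^n$. Hence, as $\eta\to0$,
\[
X_0D^n\Gamma Y_0\bigl(\eta I+A_0^{(k)}X_0\Gamma Y_0\bigr)^{-1}
=X_0D^n\Gamma\bigl(\eta I-\Xi_{11}D^n\Gamma\bigr)^{-1}Y_0\longrightarrow-X_0\Xi_{11}^{-1}Y_0 .
\]
By Lemma~\ref{lem:reach}, the matrix $T=\widehat A^{(k)}-A_2^{(k)}X_0\Xi_{11}^{-1}Y_0A_0^{(k)}$ is therefore reachable with $O(1+k+c_r)$ operations. It equals $L(K^{-1}+F)V^{-1}$, where
\[
F=\Delta_R^n\bigl(\Xi-\Xi J\Xi_{11}^{-1}J^\top\Xi\bigr)\Delta_G^n
=\begin{bmatrix}0&0\\0&\Lambda_R^n\bigl((\Phi_n)_{22}\bigr)^{-1}\Lambda_G^n\end{bmatrix}.
\]
Thus $\|F\|\le3\cdot4^{-n}$, and $\|G+T^{-1}A_0\|\le12\cdot4^{-n}$ for $k\ge1$. This is less than $2^{-b}$ for $k=\lceil\log b\rceil+1$. If $m=\ell$, then $F=0$ already for $k=0$.
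\end{proof}

We can now collect the results.

\begin{theorem}\label{thm:main}
Let $\ell\ge1$ and $b\ge64$ be integers.
\begin{enumerate}
\item[(i)] $\sfix(1,b)=\Theta(\log b)$, while $b-5\le\sfix(\ell,b)\le7b+30$ for $\ell\ge2$.
\item[(ii)] $s_0(\ell,b)=\Omega(\log b+\min\{b,\ell^{1/3}\})$ and $s_0(\ell,b)=O(\log b+\min\{b,\ell^{1/2}\})$.
\item[(iii)] $s_r(\ell,b)=\Theta(\log b+\min\{b,\log(1+\ell/r)\})$ for every $r\ge1$.
\end{enumerate}
Moreover, consider the equations of size $m=\ell$ in $\Q_\ell$. The least $s$ such that $G$ is reachable with $s$ operations for each of them, without auxiliary matrices, is $\Theta(\sqrt\ell)$ as $\ell\to\infty$.
\end{theorem}

\begin{proof}
The upper bounds follow from \eqref{eq:crbound} and Propositions~\ref{prop:one} and~\ref{prop:upper}. Proposition~\ref{prop:loglog} gives the lower bound $\log b-5\ge\frac16\log b$ in (i)--(iii). Theorem~\ref{thm:two} gives $\sfix(\ell,b)\ge b-5$ for $\ell\ge2$. Theorems~\ref{thm:scal}(i) and~\ref{thm:ring} give
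\[
s_0(\ell,b)\ge\min\bigl\{b/15,\,(\ell/24)^{1/3}\bigr\}-4,\qquad
s_r(\ell,b)\ge\min\bigl\{b-7,\,\log(\ell/(14r))\bigr\}.
\]
The lower bound in the last statement is Theorem~\ref{thm:scal}(ii).
\end{proof}

\section{Conclusions}\label{sec:concl}

On the class $\Q_\ell$ with $\ell\ge2$, no fixed recurrence in block sums, products and inverses improves on plain CR by more than a constant factor in the worst case. A step of a different nature, such as the deflation and QZ step of \texttt{BS-CR}, is therefore necessary. When that step supplies four matrices of rank at most $r\ge1$, Theorem~\ref{thm:main} determines the best possible operation count up to a constant factor, for all $\ell$, $r$ and $b\ge64$.

One gap remains. With scalars that depend on the equation and no auxiliary matrices, the lower bound at a prescribed accuracy involves $\ell^{1/3}$ and the upper bound involves $\ell^{1/2}$. We have shown that $\ell^{1/2}$ is the true order only for $m=\ell$ and unlimited accuracy.

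\end{document}
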